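# Beyond the Markov Radius: Optimal Calibration of Ambiguity Sets for Latent Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributionally robust optimization (DRO) with latent heterogeneity, every instance has its own outcome law and reveals one draw from it. Zhang and Zhu (2026) cover the next law with probability $1-\alpha$ by applying Markov's inequality to a conformal $e$-statistic. We improve this calibration without losing coverage, and determine how far it can be improved. For costs aligned with the score, their robust value never falls below an empirical conditional value-at-risk (CVaR), however the conformal levels are weighted. Under their exchangeability assumption, we go below this barrier by a multiple of $\sqrt{\log n/n}$, with the best possible constant. For independent instances, we find the larger optimal constant and give an explicit radius that is valid whenever $\alpha(n+1)\ge1$. For $\alpha\le1/e$, the worst-case expected excess of this radius over the population CVaR is $(1+o(1))/(e\alpha n)$, which is minimax. Every fixed weighting of conformal levels has worst-case excess of order at least $\sqrt{\log n/n}$.

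## 1 Introduction

A retailer stocking a new store faces the demand distribution of that store, which may differ from that of every store on record. If each past store contributes one observation, no amount of data reveals the individual distributions. A robust decision must then rely on an ambiguity set that contains the new, unobserved law with prescribed probability.

Such a set has a *geometry*, which assigns a penalty to each outcome, and a *radius*, which limits the expected penalty. The Conformal-DRO method of Zhang and Zhu (2026) builds the penalty from nested conformal regions and obtains the radius $1/\alpha$ from Markov's inequality. Their main theorem establishes coverage. It leaves open whether a different calibration could certify smaller costs at the same confidence.

We use the fact that *noise in a data-driven radius prevents Markov's inequality from being tight*. Tightness requires an $\alpha$ fraction of the instances to sit just outside the set. If the radius is computed from their noisy outcomes, a rare upward fluctuation covers many of them at once. Lowering the radius by $\varepsilon$ exposes only $O(\varepsilon)$ more of the population, so a fluctuation whose probability greatly exceeds $\varepsilon$ pays for the reduction. The two effects balance at $\sqrt{\log n}$ standard errors.

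We make three contributions. (*i*) Under the assumption of Zhang and Zhu, we construct valid sets whose robust values for aligned costs improve by order $\sqrt{\log n/n}$ on every weighting of conformal levels, including the best weighting in hindsight. (*ii*) We determine the sharp constant in this improvement, which is different for exchangeable and for independent instances. (*iii*) For independent instances, we give a tuning-free radius with exact finite-sample coverage that attains the minimax excess, including its constant.

**Related Work.** The closest results are Theorem 1 of Zhang and Zhu (2026) and the LatentCP method of Zheng, Zhou and Zhu (2026), which introduced the passage from outcome coverage to latent coverage. Both threshold an $e$-statistic. So does the contextual algorithm of Zhang and Zhu, which uses conformal $e$-prediction (Vovk, 2025a). LatentCP also multiplies the threshold by a uniform random number, following Ramdas and Manole (2023). This shrinks the set on average, but guarantees no reduction because the multiplier can be close to one. Our sets are functions of the data alone, and our optimality claims concern that class.

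Our construction for independent instances draws on several earlier ideas. Ignatiadis, Wang and Ramdas (2024) show that a $p$-value divided by an independent $e$-value is a $p$-value. We apply this to the test of Gaffke (2005), whose validity was proved by Vlassis and Thomas (2026). Snell and Griffiths (2025) use Dirichlet averages of losses, padded with an upper bound, to control population risk. Vovk (2025b) shows that independence can improve conformal $p$-values by a factor $e$, and on binary data our radius reduces to a rescaling of his formula. None of these works treats coverage of a latent law.

## 2 Problem Setup

Instance $i\le N:=n+1$ has a context $X_i\in\mathcal X$, a latent law $\mathbb Q_i$ on $\mathcal Y$, and an outcome $Y_i$. Both spaces are standard Borel. After observing $(X_i,Y_i)_{i\le n}$ and $X_N$, we choose a decision $z$ with cost $c(z,y)$.

**Assumption 1 (Exchangeability).** The sequence $(X_i,\mathbb Q_i)_{i\le N}$ is exchangeable, and given this sequence the outcomes are drawn independently from $\mathbb Q_1,\dots,\mathbb Q_N$.

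This is the hypothesis of Zhang and Zhu. Some results use the following special case.

**Assumption 2 (Independent instances).** Assumption 1 holds and the pairs $(X_i,\mathbb Q_i)$ are i.i.d.

Fix $\alpha\in(0,1)$, suppose $\alpha N\ge1$, and put
$$\kappa=\alpha N,\qquad r=\lfloor\kappa\rfloor,\qquad \varepsilon_n=\sqrt{\log n/n}.$$
All asymptotic statements keep $\alpha$ fixed.

Let $s:\mathcal X\times\mathcal Y\to[0,1]$ be a measurable score, fixed or fitted on independent data. Sort the calibration scores $S_i=s(X_i,Y_i)$ as $S_{(1)}\ge\dots\ge S_{(n)}$, and set $S_{(0)}=1$. The split-conformal regions are $\mathcal C_\gamma(x)=\{y:s(x,y)\le S_{(\lfloor N\gamma\rfloor)}\}$. Any real score can be mapped increasingly into $[0,1]$ without changing them.

For a probability measure $\nu$ on $(0,\alpha)$ chosen independently of the calibration and test data, Zhang and Zhu prove that
$$\mathfrak U^\nu_\alpha(x)=\Big\{\mathbb Q:\int\frac{1-\mathbb Q(\mathcal C_\gamma(x))}{\gamma}\,\nu(d\gamma)\le\frac1\alpha\Big\}\tag{1}$$
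contains $\mathbb Q_N$ at $x=X_N$ with probability at least $1-\alpha$.

We also use one linear constraint, but take the score itself as the penalty:
$$\mathfrak U_T(x)=\Big\{\mathbb Q:\int s(x,y)\,\mathbb Q(dy)\le T(S_1,\dots,S_n)\Big\}.\tag{2}$$
A measurable radius $T$ is *valid* under an assumption if
$$\mathbb P\{\mathbb Q_N\in\mathfrak U_T(X_N)\}\ge1-\alpha$$
for every score and every model satisfying that assumption. The goal is to make a valid radius as small as possible.

## 3 Valid Radius Construction

### 3.1 Preliminaries: Tail Averages

For a law $P$ on $[0,1]$, let $q_P(u)=\inf\{t\ge0:P((t,1])\le u\}$. With $U$ uniform on $(0,1)$, the variable $q_P(U)$ has law $P$. We call the law of $q_P(\beta U)$ the *upper $\beta$-tail* of $P$, and denote its mean by $C_\beta(P)$ and its standard deviation by $\sigma_\beta(P)$. The mean is the CVaR, and
$$C_\alpha(P)=\min_{t}\{t+\mathbb E_P(S-t)_+/\alpha\},\tag{3}$$
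with the minimum attained at $q_P(\alpha)$ (Rockafellar and Uryasev, 2002).

If the scores have law $P$, slightly more than an $\alpha$ fraction of the instances could share its upper tail as their latent score law. Hence no constant below $C_\alpha(P)$ is valid, even when $P$ is known.

For the padded empirical law $\widehat P=N^{-1}\sum_{j=0}^n\delta_{S_{(j)}}$, write
$$\widehat C=C_\alpha(\widehat P)=\frac1\kappa\Big[\sum_{j=0}^{r-1}S_{(j)}+(\kappa-r)S_{(r)}\Big],\qquad\widehat\sigma=\sigma_\alpha(\widehat P).$$
Section 4.1 shows that $\widehat C$ is a barrier for the sets (1). We now construct two radii that cross it.

### 3.2 A Smaller Radius under Exchangeability

For $\delta>0$, define
$$T^{\rm ex}_\delta=\widehat C-(\widehat\sigma-\delta)_+\sqrt{\frac{\log n}{\alpha n}}+\frac1{n^2}.$$

**Theorem 1 (Latent-law coverage below the empirical CVaR).** For every $\alpha\in(0,1)$ and $\delta>0$ there is $n_0(\alpha,\delta)$ such that $T^{\rm ex}_\delta$ is valid under Assumption 1 for all $n\ge n_0(\alpha,\delta)$.

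Appendix A contains the proof.

Unlike a confidence bound, this radius *subtracts* a growing number of standard errors. Coverage nevertheless holds with no error term, and $n_0$ depends on neither the score nor the model. We have not optimized $n_0$, and it may be large.

### 3.3 The Dirichlet Radius

Independence allows an explicit construction with no threshold $n_0$. By *Dirichlet weights* we mean a vector distributed uniformly on the probability simplex.

**Lemma 1 (Gaffke's test; Vlassis and Thomas, 2026).** Let $D_0,\dots,D_m$ be Dirichlet weights, and let $\mathsf K(z)=\mathbb P_D\{\sum_{j=1}^mD_jz_j\le1\}$. If $Z_1,\dots,Z_m$ are independent and nonnegative with means at most one, then $\mathbb P\{\mathsf K(Z)\le u\}\le u$ for all $u\in[0,1]$.

This form also appears as Theorem 2.1 of Ming et al. (2026).

For $M\ge0$, define the weak $L^1$ norm $\|M\|_w=\sup_{u\ge0}u\,\mathbb P\{M\ge u\}$. Markov's inequality says that $\|M\|_w\le\mathbb EM$. The *Dirichlet radius* is
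$$T^{\rm Dir}=S_{(r)}+\frac r\kappa\,\Big\|\sum_{j=0}^{r-1}D_j\big(S_{(j)}-S_{(r)}\big)\Big\|_w .\tag{4}$$
The norm integrates over the weights $D_0,\dots,D_{r-1}$ with the data held fixed, so the radius is not randomized. Replacing the norm by the mean would give $\widehat C$.

**Theorem 2 (Finite-sample coverage with the Dirichlet radius).** Under Assumption 2, $T^{\rm Dir}$ is valid for every $n$ with $\alpha N\ge1$. On every sample $T^{\rm Dir}\le\widehat C$, with strict inequality if $S_{(r-1)}<1$. Uniformly over samples,
$$T^{\rm Dir}\le\widehat C-(\widehat\sigma-o(1))\sqrt{\frac{\log n}{\alpha n}}.\tag{5}$$

Appendix B contains the proof.

## 4 Distributionally Robust Guarantees

We first compare robust values with those of Conformal-DRO. We then prove optimality in two senses: the reduction guaranteed on each sample, and the worst-case expected value.

### 4.1 Comparing Worst-Case Expectations

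Let $\mathcal R_T(z,x)$ and $\mathcal R_\nu(z,x)$ be the suprema of $\int c(z,y)\,\mathbb Q(dy)$ over $\mathfrak U_T(x)$ and $\mathfrak U^\nu_\alpha(x)$. Call the cost *aligned* with the score if there are functions $a$ and $b\ge0$ such that
$$\sup\{c(z,y):s(x,y)\le u\}=a(z,x)+b(z,x)\,u,\qquad0\le u\le1.$$
Linear costs on a norm ball, scored by the rescaled norm, are aligned.

**Proposition 1 (Comparison with Conformal-DRO).** The following hold on every sample.

(a) For an aligned cost and all $z,x,\nu$,
$$\mathcal R_T(z,x)\le a(z,x)+b(z,x)T,\qquad\mathcal R_\nu(z,x)\ge a(z,x)+b(z,x)\widehat C.$$

(b) Without contexts, fix a decision whose cost is nonnegative with supremum one, and use this cost as $s$. Then $\mathcal R_T\le T$ and $\mathcal R_\nu\ge\widehat C$, whichever score and $\nu$ are used in (1).

(c) Let $s$ be the frozen penalty of Algorithm 1 of Zhang and Zhu, divided by an upper bound so that it lies in $[0,1]$. If $T\le\widehat C-1/\kappa$, then $\mathfrak U_T(x)$ is contained in that algorithm's ambiguity set for every $x$.

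Appendix C contains the proof.

Part (c) applies to arbitrary costs. For large $n$, both of our radii meet its condition on all samples with $\widehat\sigma\ge2\delta$.

On the coverage event, the robust value bounds the expected cost of all decisions simultaneously. Together with Theorem 2 and Proposition 1(a), this gives the following.

**Corollary 1 (Improved decision certificate).** If $T$ is valid, every measurable data-dependent decision $\widehat z$ satisfies
$$\mathbb P\Big\{\int c(\widehat z,y)\,\mathbb Q_N(dy)\le\mathcal R_T(\widehat z,X_N)\Big\}\ge1-\alpha.$$
For aligned costs, $\inf_z\mathcal R_{T^{\rm Dir}}(z,x)\le\inf_{z,\nu}\mathcal R_\nu(z,x)$ on every sample and at every context.

### 4.2 The Largest Possible Reduction

Consider the *canonical problem*: no contexts, one decision, $\mathcal Y=[0,1]$, and $c(y)=s(y)=y$. The latent score laws of any model form an instance of it. The robust value of any nonrandomized ambiguity set with coverage $1-\alpha$ in this problem is therefore a valid radius. Thus our lower bounds apply to ambiguity sets of every shape.

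For a sequence of radii $T=(T_n)$, define the *guaranteed gain* at $P$ by
$$G(T,P)=\lim_{\eta\downarrow0}\ \liminf_{n\to\infty}\ \inf_{W_1(\widehat P,P)\le\eta}\frac{\widehat C-T_n}{\varepsilon_n}.$$
The infimum runs over samples, and $W_1$ is the Wasserstein distance. By Proposition 1(b), the sets (1) have gain at most zero.

**Theorem 3 (Sharp guaranteed gain).** Let $P$ be a law on $[0,1]$ and $t=q_P(\alpha)$.

(a) Among sequences valid under Assumption 1, the largest gain is
$$g_{\rm ex}(P)=\frac{\sigma_\alpha(P)}{\sqrt\alpha}.$$

(b) If $q_P$ is continuous at $\alpha$, the largest gain among sequences valid under Assumption 2 is
$$g_{\rm iid}(P)=\frac{\sqrt{\operatorname{Var}_P[(S-t)_+]}}{\alpha}=\sqrt{\frac{\sigma_\alpha(P)^2+(1-\alpha)(C_\alpha(P)-t)^2}{\alpha}}.$$

In each part, a single sequence attains the maximum at all such $P$.

Appendix D contains the proof.

The constants differ because exchangeability allows the number of high-risk instances to be fixed. Under independence this number fluctuates, and the extra noise permits a further reduction.

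### 4.3 Minimax Expected Certificates

In the canonical problem under Assumption 2, define the worst-case excess
$$\operatorname{Exc}(T)=\sup_P\{\mathbb E_PT-C_\alpha(P)\}.$$

**Theorem 4 (Minimax excess).** Let $\alpha\le1/e$.

(a) Every valid radius has $\operatorname{Exc}(T)\ge1/(e\alpha N)$.

(b) The Dirichlet radius has $\operatorname{Exc}(T^{\rm Dir})\le1/(e\alpha N)+O(n^{-3/2})$.

(c) Put $p=\alpha/2$. Uniformly over scores and rules $\nu$ independent of the calibration sample, the robust value of (1) has worst-case excess at least
$$(1-o(1))\frac{\sqrt{p(1-p)}}{\alpha}\sqrt{\frac{\log n}{n}}.$$
The robust value of Algorithm 1 of Zhang and Zhu has worst-case excess at least $(1-\alpha)/(\alpha n)$.

Appendix E contains the proof.

Even with an unlimited tuning sample, the sets (1) therefore miss the minimax rate. The contextual algorithm misses the minimax constant by a factor of at least $e(1-\alpha)$.

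## 5 Examples

**Rare losses.** Suppose $j<r$ scores equal one and the rest are zero. Then $\kappa\widehat C=j+1$, whereas
$$\kappa T^{\rm Dir}=r\max_{0\le u\le 1}u\,\mathbb P\{\operatorname{Bin}(r-1,u)\le j\}.$$
For $j=0,1,2,3$, the limits as $r\to\infty$ are approximately $0.368$, $0.840$, $1.371$ and $1.942$ (Vovk, 2025b). In each case the certificate is eventually less than half the best value available from (1).

**Linear costs.** The scalar experiment of Zhang and Zhu uses $c(z,y)=zy$ with $z>0$ and $|y|\le5$. This cost is aligned with $s(y)=|y|/5$, with $a=0$ and $b=5z$. Using no tuning sample, the Dirichlet radius lowers the robust value of every decision by at least $5z(\widehat\sigma-o(1))\sqrt{\log n/(\alpha n)}$, whatever number of conformal levels they use.

## 6 Conclusion

The Markov calibration of Conformal-DRO can be improved under its original assumption, and the largest guaranteed improvement has an exact asymptotic form. For independent instances, the Dirichlet radius is valid in finite samples and has asymptotically minimax excess. We leave open whether it remains valid under Assumption 1 alone, and what the minimax constant is for $\alpha>1/e$.

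# Supplementary Materials

## A Proof of Theorem 1

We use two standard facts. Since $W_1(P,P')=\int_0^1|q_P-q_{P'}|$ and $|q_P-q_{P'}|\le1$,
$$|C_\alpha(P)-C_\alpha(P')|\le\frac{W_1(P,P')}\alpha,\qquad|\sigma_\alpha(P)-\sigma_\alpha(P')|\le\sqrt{\frac{W_1(P,P')}\alpha}.\tag{6}$$
Next, if $m$ independent variables in $[0,1]$ have empirical law $P^{\rm emp}$ and average law $\bar P$, then
$$\mathbb P\Big\{W_1(P^{\rm emp},\bar P)>\frac1{2\sqrt m}+u\Big\}\le e^{-2mu^2}.\tag{7}$$
Indeed, the empirical distribution function has variance at most $1/(4m)$ at each point, which bounds $\mathbb EW_1$. McDiarmid's inequality then gives (7).

**Step 1: Reduction to independent scores.** Let $\mu_i=\int s(X_i,y)\,\mathbb Q_i(dy)$. Write $T_i,\widehat C_i,\widehat\sigma_i$ for $T^{\rm ex}_\delta,\widehat C,\widehat\sigma$ computed from the $n$ scores other than $S_i$. Let $K=\#\{i\le N:\mu_i>T_i\}$ count the failures. By exchangeability, the miscoverage probability is $\mathbb EK/N$.

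Condition on the latent pairs, so that the scores are independent with laws $P_1,\dots,P_N$. It suffices to show $\mathbb EK\le\kappa$. Throughout, implicit constants, $o(1)$ terms and the meaning of "large $n$" depend only on $(\alpha,\delta)$.

Put $\bar P=N^{-1}\sum_iP_i$, $C=C_\alpha(\bar P)$ and $\sigma=\sigma_\alpha(\bar P)\le1/2$. Each padded leave-one-out law is within $1/N$ in $W_1$ of the empirical law of all $N$ scores. By (6) and (7), for large $n$ there is an event $\mathcal E$ of probability at least $1-n^{-3}$ on which
$$|\widehat C_i-C|\le2\varepsilon_n/\alpha,\qquad|\widehat\sigma_i-\sigma|\le\delta/4\qquad\text{for all }i.$$

**Step 2: Small tail variance.** Suppose $\sigma\le3\delta/4$. On $\mathcal E$ nothing is subtracted, so $T_i=\widehat C_i+n^{-2}$. The usual normalization of conformal $e$-prediction handles this case.

Let $t_i$ be the $r$th largest score other than $S_i$, and set
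$$H_i=1-t_i+\sum_{j\ne i}(S_j-t_i)_+=\kappa(\widehat C_i-t_i)\le\kappa.$$
If $S_i>t_i$, then $t_i$ equals the $(r+1)$th largest of all $N$ scores, say $t^*$, and $H_i\ge\sum_j(S_j-t^*)_+$. Hence $\sum_i(S_i-t_i)_+/H_i\le1$, with $0/0=0$.

On the event $\mu_i>\widehat C_i+n^{-2}$ we have $t_i<1$, and therefore
$$\mathbb E\Big[\frac{(S_i-t_i)_+}{H_i}\,\Big|\,(S_j)_{j\ne i}\Big]\ge\frac{\mu_i-t_i}{H_i}\ge\frac{1+n^{-2}}\kappa.$$
Taking expectations and summing gives $\mathbb EK\le\kappa/(1+n^{-2})+Nn^{-3}$. This is at most $\kappa$ for large $n$.

**Step 3: Instances that can fail.** Now suppose $\sigma>3\delta/4$. On $\mathcal E$,
$$T_i\ge\widehat C_i-(\sigma-3\delta/4)\frac{\varepsilon_n}{\sqrt\alpha}\ge\ell:=C-\frac{3\varepsilon_n}\alpha.\tag{8}$$
Thus only indices in $J=\{i:\mu_i>\ell\}$ can fail on $\mathcal E$. If $|J|\le\kappa-1$, then $\mathbb EK\le\kappa-1+Nn^{-3}\le\kappa$. We may therefore assume $|J|\ge r$.

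Let $t=q_{\bar P}(\alpha)$. The variable $q_{\bar P}(\alpha U)-t$ lies in $[0,1]$, so its mean $C-t$ is at least its variance $\sigma^2$. In particular, $\ell>t\geq0$ for large $n$. Jensen's inequality and (3) give $\sum_i(\mu_i-t)_+\le\kappa(C-t)$, whence
$$|J|\le\kappa\,\frac{C-t}{\ell-t}=\kappa(1+O(\varepsilon_n)).\tag{9}$$

**Step 4: These instances have noisy outcomes.** Let $I\subseteq J$ index $r$ largest means. Denote their average law by $P_I$ and its mean by $\bar\mu$. With $\beta=r/N$, we have $P_I\le\bar P/\beta$ as measures. Consequently, both $q_{P_I}(u)$ and $q_{\bar P}(\alpha u)$ lie below $q_{\bar P}(\beta u)$, and
$$\ell<\bar\mu\le C_\beta(\bar P)\le\frac\kappa rC\le C+\frac1r.$$
The integrals of these three functions differ by $O(\varepsilon_n)$. By their ordering, their $L^1$ distances are also $O(\varepsilon_n)$. Hence $P_I$ has variance $\sigma^2+o(1)$.

Differences between the means contribute little of this variance:
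$$\frac1r\sum_{i\in I}(\mu_i-\bar\mu)^2\le\frac1r\sum_{i\in I}(\mu_i-\ell)^2\le\bar\mu-\ell\le\frac{4\varepsilon_n}\alpha.$$
It follows that $\bar S=r^{-1}\sum_{i\in I}S_i$ has variance $(\sigma^2+o(1))/r$. Define
$$\mathcal F=\{\bar S\ge\bar\mu+(\sigma-\delta/4)\varepsilon_n/\sqrt\alpha\}.$$
Since $\sigma\le1/2$, the Berry–Esseen theorem for independent summands yields
$$\mathbb P(\mathcal F)\ge\Phi\big(-(1-\delta/2+o(1))\sqrt{\log n}\big)-O(n^{-1/2}),$$
where $\Phi$ is the standard normal distribution function. Thus $\mathbb P(\mathcal F)/\varepsilon_n\to\infty$ uniformly.

**Step 5: The fluctuation restores coverage.** Replacing $S_i$ by the padding value one can only increase the order statistics. So $\widehat C_i\ge r\bar S/\kappa\ge\bar S-1/\kappa$. By (8), on $\mathcal E\cap\mathcal F$ and for large $n$, every $T_i$ is at least $\bar\mu+\delta\varepsilon_n/4$.

Every failing index then belongs to $I$. Markov's inequality for the positive numbers $(\mu_i-\ell)_{i\in I}$ gives
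$$K\le r\,\frac{\bar\mu-\ell}{\bar\mu-\ell+\delta\varepsilon_n/4}\le\kappa(1-\rho),\qquad\rho=\frac{\alpha\delta}{16+\alpha\delta}.$$
Combining this with (9),
$$\mathbb EK\le\kappa\big[1+O(\varepsilon_n)-\rho\,\mathbb P(\mathcal E\cap\mathcal F)\big]+Nn^{-3}.$$
By Step 4, the right side is at most $\kappa$ for large $n$. ∎

## B Proof of Theorem 2

We begin with two lemmas, which are also used later.

**Lemma 2 (Markov's inequality with an estimated mean).** Let $A_1,\dots,A_m$ be i.i.d. in $[0,b]$ from a law with mean $a>0$, where $m\ge0$. Put $A_0=b$ and $R=\|\sum_{j=0}^mD_jA_j\|_w$, the norm being taken over the Dirichlet weights. If $W\ge0$ is independent of the $A_j$, then $\mathbb P\{W>R\}\le\mathbb EW/a$.

*Proof.* Let $\pi=\mathbb P_D\{\sum_jD_jA_j\ge a\}$, so that $R\ge a\pi$. If $m=0$ or $a=b$, then $\pi=1$ almost surely. Otherwise $\pi=\mathsf K(Z)$ with $Z_j=(b-A_j)/(b-a)$, and Lemma 1 applies. In all cases $\mathbb P\{\pi\le u\}\le u$ for $u\ge0$. Condition on $W$ and take $u=W/a$. ∎

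**Lemma 3 (Weak norms of Dirichlet averages).** Let $y_0,\dots,y_{m-1}\in[0,1]$ have mean $\bar y$ and variance $v^2=m^{-1}\sum_j(y_j-\bar y)^2$. Let $M=\sum_jD_jy_j$.

(a) For each $\delta>0$ and all $m\ge m_0(\delta)$, $\ \|M\|_w\le\bar y-(v-\delta)_+\varepsilon_m$.

(b) If $y_0=1$ and $y_{m-1}=0$, then $\|M\|_w\le\bar y-(1-c_m)/m$, where $c_m=1/e+2/(m-1)$.

*Proof of (a).* By Markov's inequality we may assume $v>\delta$. Then $\bar y\ge v^2>\delta^2$. Put $\Delta=(v-\delta)\varepsilon_m$, and write $D_j=E_j/\sum_kE_k$ with independent unit exponentials $E_j$.

The event $M<\bar y-\Delta$ says that $\sum_jE_j(y_j-\bar y+\Delta)$ is negative. This sum has mean $m\Delta$ and variance $m(v^2+\Delta^2)$. By Berry–Esseen and $v\le1/2$,
$$\pi:=\mathbb P\{M<\bar y-\Delta\}\ge\Phi\big(-(1-2\delta)\sqrt{\log m}\big)-O_\delta(m^{-1/2}).$$
Hence $\pi/\tau\to\infty$ uniformly, where $\tau=m^{-1/2}\log m$.

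We bound $u\,\mathbb P\{M\ge u\}$ in three ranges.

- For $u\le\bar y-\Delta$, it is at most $\bar y-\Delta$.
- For $\bar y-\Delta<u\le\bar y+\tau$, it is at most $(\bar y+\tau)(1-\pi)\le\bar y+\tau-\delta^2\pi$.
- For $u>\bar y+\tau$, it is at most $1/\log^2m$, by $M\le1$, $\operatorname{Var}M=v^2/(m+1)$ and Chebyshev's inequality.

For large $m$, each bound is at most $\bar y-\Delta$.

*Proof of (b).* Two properties follow from the definition. The weak norm of a mixture is at most the average of the weak norms. Also,
$$\|w+bZ\|_w\le w+b\|Z\|_w\tag{10}$$
for $Z\ge0$ and constants $w,b\ge0$. Put $\Sigma=\sum_{j\ge1}y_j$. We must show $m\|M\|_w\le\Sigma+c_m$.

Suppose $\Sigma\le1$. Write $M=B+(1-B)D_0$, where $B=\sum_{j\ge1}D_jy_j/(1-D_0)$ is independent of $D_0$ and has mean $\Sigma/(m-1)$. We have
$$\|D_0\|_w=\max_{0\le u\le1}u(1-u)^{m-1}=\frac{(1-1/m)^m}{m-1}\le\frac1{e(m-1)}.$$
Conditioning on $B$ gives $m\|M\|_w\le\frac m{m-1}(\Sigma+1/e)\le\Sigma+c_m$.

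Suppose $\Sigma>1$. Put $d=D_0+D_{m-1}$ and $B=\sum_{j=1}^{m-2}D_jy_j$. Given $D_1,\dots,D_{m-2}$, the variable $M$ is uniform on $[B,B+d]$. Its conditional weak norm is
$$B+\frac{(d-B)_+^2}{4d}\le B+\frac{(d-B)_+}4.$$
Since $B\ge\sum_{j=1}^{m-2}(y_j/\Sigma)D_j$, convexity and symmetry give
$$\mathbb E(d-B)_+\le\mathbb E(d-D_1)_+=\frac{\mathbb E(E_0+E_{m-1}-E_1)_+}m=\frac{1+\mathbb Ee^{-E_0-E_{m-1}}}m=\frac5{4m}.$$
The first equality uses the independence of $D$ and $\sum_kE_k$. Thus $m\|M\|_w\le\Sigma+5/16<\Sigma+1/e$. ∎

We now prove Theorem 2.

**Step 1: Coverage.** Let $q=q_P$, where $P$ is the marginal score law. Represent the calibration scores as $q(U_i)$, with i.i.d. uniform $U_i$ independent of $(X_N,\mathbb Q_N)$. This representation allows ties. Let $V$ be the $r$th smallest $U_i$, so that $S_{(r)}=q(V)$ and $\mathbb EV=r/N$.

Given $V$, the $r-1$ smaller uniforms, taken in random order, are i.i.d. uniform on $(0,V)$. Their excesses $q(U_i)-q(V)$ are therefore i.i.d. in $[0,1-q(V)]$, with mean
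$$a=\frac1V\int_0^V(q(u)-q(V))\,du.$$
Given $V$, the variable $W=\int(s(X_N,y)-q(V))_+\,\mathbb Q_N(dy)$ is independent of these excesses and has mean $Va$.

Let $R$ be the weak norm in (4). Miscoverage implies $\kappa W/r>R$. If $a=0$, this event has conditional probability zero. Otherwise Lemma 2 bounds its conditional probability by $\kappa V/r$. Averaging over $V$ gives $\kappa/N=\alpha$.

**Step 2: Size.** Let $M$ be the Dirichlet average in (4). Then
$$\widehat C-T^{\rm Dir}=\frac r\kappa\big(\mathbb E_DM-\|M\|_w\big)\ge0.\tag{11}$$
If $S_{(r-1)}<1$, then $M$ is bounded with a continuous law. The supremum defining its weak norm is attained, and Markov's inequality is strict there.

Finally, apply Lemma 3(a) with $m=r$. The uniform law on $S_{(0)},\dots,S_{(r-1)}$ is within $1/\kappa$ in total variation of the upper $\alpha$-tail of $\widehat P$. Hence $v=\widehat\sigma+o(1)$ uniformly. Since $r/\kappa\to1$, $\varepsilon_r\sim\varepsilon_n/\sqrt\alpha$ and $\delta$ is arbitrary, (5) follows. ∎

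## C Proof of Proposition 1

For points $y_0,\dots,y_r$, consider the law
$$\mathbb Q^*=\frac1\kappa\Big[\sum_{j<r}\delta_{y_j}+(\kappa-r)\delta_{y_r}\Big].$$
Suppose that for every $\gamma$, at most $\lfloor N\gamma\rfloor$ of the points lie outside $\mathcal C_\gamma(x)$. Then $1-\mathbb Q^*(\mathcal C_\gamma(x))\le\gamma/\alpha$, so $\mathbb Q^*\in\mathfrak U^\nu_\alpha(x)$ for every $\nu$.

(a) Alignment implies $c(z,y)\le a+b\,s(x,y)$, which gives the upper bound. For the lower bound, fix $\eta>0$ and choose $y_j$ with $s(x,y_j)\le S_{(j)}$ and $c(z,y_j)\ge a+bS_{(j)}-\eta$. Only points with $j<\lfloor N\gamma\rfloor$ can lie outside $\mathcal C_\gamma(x)$. Hence $\mathcal R_\nu\ge a+b\widehat C-\eta$. Let $\eta\downarrow0$.

(b) The upper bound is immediate. Choose $y_0$ with cost at least $1-\eta$, and let $y_1,\dots,y_r$ be the costliest calibration outcomes, in order. If $\lfloor N\gamma\rfloor=0$, the conformal region is all of $\mathcal Y$. Otherwise, for any score, it omits at most $\lfloor N\gamma\rfloor-1$ calibration outcomes, and possibly $y_0$. Hence $\mathcal R_\nu\ge\widehat C-\eta$.

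(c) Put $H=\sum_{i\le n}S_i$. The algorithm returns either all laws or the set
$$\Big\{\mathbb Q:\int\frac{Ns(x,y)}{H+s(x,y)}\,\mathbb Q(dy)\le\frac1\alpha\Big\},\qquad 0/0=0.\tag{12}$$
Since $\kappa\widehat C\le1+H$, the hypothesis gives $T\le H/\kappa$. Let $\mathbb Q\in\mathfrak U_T(x)$. If $H>0$, the integral in (12) is at most $NT/H\le1/\alpha$. If $H=0$, then $s(x,\cdot)=0$ holds $\mathbb Q$-almost surely, and the integral vanishes. ∎

## D Proof of Theorem 3

The two expressions for $g_{\rm iid}$ agree because $(S-t)_+$ is distributed as $q_P(\alpha U)-t$ with probability $\alpha$, and is zero otherwise.

**Step 1: No larger gain is possible.** Put $\beta=\lceil N(\alpha+n^{-1/2})\rceil/N$, which is below one for large $n$. Write $P=\beta P^++(1-\beta)P^-$, where $P^+$ is the upper $\beta$-tail. Then $P^-$ is supported on $[0,t]$, and $P^+$ has mean
$$C_\beta(P)\ge\frac\alpha\beta C_\alpha(P)\ge C_\alpha(P)-O(n^{-1/2}).$$
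For (a), give the latent law $P^+$ to a uniformly random set of exactly $\beta N$ instances, and $P^-$ to the rest. For (b), give each instance $P^+$ independently with probability $\beta$, and $P^-$ otherwise. Let $g$ denote $g_{\rm ex}(P)$ or $g_{\rm iid}(P)$, respectively.

Condition on the test instance being assigned $P^+$. In (a), also condition on the other assignments. The calibration scores are then independent, and $L=\sum_{i\le n}(S_i-t)_+$ has mean at most $N\,\mathbb E_P(S-t)_+$.

In both cases $\operatorname{Var}L=\alpha^2n(g^2+o(1))$. In (b) this is the definition of $g$. In (a), only the $\beta N-1$ instances assigned $P^+$ contribute, and $P^+$ converges in total variation to the upper $\alpha$-tail.

By (3), $\widehat C\le t+(1+L)/\kappa$. For any $g_1>g$, Bernstein's inequality gives
$$\mathbb P\{\widehat C>C_\alpha(P)+1/\kappa+g_1\varepsilon_n\}\le\exp\Big(-\frac{g_1^2\log n}{2g^2+o(1)}\Big)=o(n^{-1/2}).$$

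Suppose $G(T,P)>g_2>g_1$. For some $\eta>0$ and all large $n$, we have $T_n\le\widehat C-g_2\varepsilon_n$ whenever $W_1(\widehat P,P)\le\eta$. The average calibration law is within $1/n$ of $P$, so by (7) this condition fails with exponentially small probability. Therefore, with conditional probability $1-o(n^{-1/2})$,
$$T_n\le C_\alpha(P)+1/\kappa-(g_2-g_1)\varepsilon_n<C_\beta(P).$$
The miscoverage probability is at least $\beta(1-o(n^{-1/2}))$, which exceeds $\alpha$ for large $n$. Hence every valid sequence has $G(T,P)\le g$.

**Step 2: Attainment in (a).** Choose $\delta_n\downarrow0$ so slowly that $n\ge n_0(\alpha,\delta_n)$ for all large $n$. Use $T^{\rm ex}_{\delta_n}$ for those $n$, and the radius one otherwise. This sequence is valid by Theorem 1. Its gain is $g_{\rm ex}(P)$ by (6).

**Step 3: A valid radius for (b).** We maximize over a confidence set for the threshold, in the manner of Berger and Boos (1994). Let $\alpha_n=\alpha-2n^{-2}$, and use the radius one if $\alpha_n\le0$. Otherwise define
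$$\mathcal T=\{u\in[0,1]:\widehat P((u,1])\le\alpha+2\varepsilon_n,\ \ \widehat P([u,1])\ge\alpha-2\varepsilon_n\},$$
$$R_u=\Big\|\sum_{j=0}^nD_j(S_{(j)}-u)_+\Big\|_w,\qquad T^{\rm full}=\sup_{u\in\mathcal T}\Big\{u+\frac{R_u}{\alpha_n}\Big\}.$$
Let $t_0$ be the value at $\alpha$ of the quantile function of the true score law. Padding changes empirical probabilities by at most $1/N\le\varepsilon_n$. Hoeffding's inequality therefore gives $\mathbb P\{t_0\notin\mathcal T\}\le2n^{-2}$.

If $t_0\in\mathcal T$, miscoverage implies $\alpha_nW>R_{t_0}$, where $W=\int(s(X_N,y)-t_0)_+\,\mathbb Q_N(dy)$. The variable $W$ is independent of the calibration data and has the same mean as $(S_1-t_0)_+$. If this mean is zero, the event is null. Otherwise Lemma 2 bounds its probability by $\alpha_n$. Thus $T^{\rm full}$ is valid under Assumption 2.

**Step 4: Its gain.** It suffices to consider arbitrary sequences of samples with $n\to\infty$ and $W_1(\widehat P,P)\to0$. Continuity of $q_P$ at $\alpha$ gives
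$$P(S\ge t+\eta)<\alpha<P(S>t-\eta)\qquad\text{for every }\eta>0.$$
By the portmanteau theorem, the interval $\mathcal T$ shrinks to $t$.

The function $\psi(u)=u+\mathbb E_{\widehat P}(S-u)_+/\alpha$ equals $\widehat C$ at $S_{(r)}\in\mathcal T$. Its slope on $\mathcal T$ is at most $2\varepsilon_n/\alpha$ in absolute value almost everywhere. Hence $\sup_{\mathcal T}\psi\le\widehat C+o(\varepsilon_n)$.

Uniformly over $u\in\mathcal T$, the standard deviation of $(S-u)_+$ under $\widehat P$ tends to $\alpha g_{\rm iid}(P)$. Lemma 3(a) with $m=N$, together with $1/\alpha_n=1/\alpha+O(n^{-2})$, now gives
$$T^{\rm full}\le\widehat C-(g_{\rm iid}(P)-o(1))\,\varepsilon_n.\qquad∎$$

## E Proof of Theorem 4

**Step 1: The universal lower bound.** Let $\mu=1/(e\kappa)$, and suppose $T(0,\dots,0)<\mu$. Independently give each instance the law $\operatorname{Bernoulli}(\mu)$ with probability $e\alpha\le1$, and $\delta_0$ otherwise. The outcomes are then i.i.d. $\operatorname{Bernoulli}(1/N)$. Miscoverage has probability at least
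$$e\alpha(1-1/N)^{N-1}>\alpha.$$
Every valid radius therefore has $T(0,\dots,0)\ge\mu$. Evaluating the excess at $P=\delta_0$ proves (a).

**Step 2: The Dirichlet radius.** Take $n$ large enough that $c_r<1$ and $r<n$. Put $b=1-S_{(r-1)}$. If $b>0$, the Dirichlet average in (4) has the form $S_{(r-1)}-S_{(r)}+bM'$, where $M'$ satisfies the hypothesis of Lemma 3(b). By that lemma, (10) and (11),
$$\kappa T^{\rm Dir}\le\kappa\widehat C-(1-c_r)(1-S_{(r-1)}).$$
This also holds if $b=0$. Consequently,
$$\kappa T^{\rm Dir}\le c_r+\Big[\sum_{j=1}^{r-1}S_{(j)}+(\kappa-r)S_{(r)}+(1-c_r)S_{(r+1)}\Big]+S_{(r-1)}-S_{(r+1)}.$$
The weights in the bracket lie in $[0,1]$ and sum to at most $\kappa$. With $t=q_P(\alpha)\ge0$, the bracket is at most $\kappa t+\sum_{i\le n}(S_i-t)_+$. By (3), its expectation is at most $\kappa C_\alpha(P)$. Moreover,
$$\mathbb E[S_{(r-1)}-S_{(r+1)}]=\int_0^1\mathbb P\big\{\operatorname{Bin}(n,P((u,1]))\in\{r-1,r\}\big\}\,du.$$
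A binomial probability at $j$ is largest when the success probability is $j/n$. Since $r/n\to\alpha$, Stirling's formula bounds the integrand by $O(n^{-1/2})$, uniformly in $P$ and $u$. Dividing by $\kappa$ proves (b).

**Step 3: Fixed weightings of conformal levels.** Let $P=\operatorname{Bernoulli}(p)$, so that $C_\alpha(P)=1/2$. Condition on the score and $\nu$ used in (1). If the score of $1$ is at most that of $0$, then $1$ belongs to every conformal region, and the excess is $1/2$.

Otherwise put $\widehat p=(1+\sum_{i\le n}Y_i)/N$. The outcome $0$ belongs to every region, and $1\notin\mathcal C_\gamma$ exactly when $\widehat p\le\gamma$. Let
$$h=\int\mathbf 1\{\widehat p\le\gamma\}\,\gamma^{-1}\,\nu(d\gamma).$$
Restricting the adversary to Bernoulli laws, the robust value is at least $\min\{1,1/(\alpha h)\}\ge1-\alpha h/4$. Writing $F(\gamma)=\mathbb P\{\widehat p\le\gamma\}$, the excess is therefore at least
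$$\frac12(1-p\,\mathbb Eh)\ge\frac12\Big(1-\sup_\gamma\frac{pF(\gamma)}\gamma\Big).$$

Fix $\theta\in(0,1)$ and put $\Delta=\theta\sqrt{p(1-p)}\,\varepsilon_n$. For large $n$, the supremum is at most $p/(p+\Delta)$, as the following four cases show.

- For $\gamma\ge p+\Delta$, use $F\le1$.
- For $|\gamma-p|<\Delta$, we have $p/\gamma=1+O(\Delta)$. Berry–Esseen gives $1-F(p+\Delta)\ge n^{-\theta^2/2-o(1)}$, which is of larger order than $\Delta$.
- For $p/2\le\gamma\le p-\Delta$, the ratio is at most $2F(p-\Delta)$, which tends to zero by Chebyshev's inequality.
- For $\gamma<p/2$, the ratio is at most $NF(p/2)$, because $\widehat p\ge1/N$. This tends to zero by Hoeffding's inequality.

The excess is thus at least $\Delta/(2p+2\Delta)=(1-o(1))\Delta/\alpha$. Letting $\theta\uparrow1$ proves the first claim in (c).

**Step 4: The contextual algorithm.** Take $P=\delta_0$. For any frozen penalty, the integrand in (12) is at most one at $y=0$ and at most $N$ at $y=1$. The set therefore contains $\operatorname{Bernoulli}(\mu)$ whenever $1+n\mu\le1/\alpha$. The choice $\mu=(1-\alpha)/(\alpha n)$ is at most one because $\kappa\ge1$, and it proves the second claim. ∎
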